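# Optimal Exogenous Cardinalities for Canonical Structural Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many states the unobserved variables of a structural causal model (SCM) need in order to generate all counterfactual distributions in a causal diagram. Zhang, Tian and Bareinboim showed that one state for each joint response function of the c-component is enough. We replace this number by a weighted count of connected sets. The new number is never larger, is exponentially smaller in sparse diagrams, and is optimal in every diagram up to a factor equal to the number of exogenous variables. For pairwise confounding and large response classes, we find cardinalities that are optimal up to a factor $1+o(1)$. We then allow an error $\epsilon$ in every counterfactual event, and show that $(n/\epsilon)^{o(1)}$ states suffice in sparse diagrams on $n$ variables. A lower bound determines the optimal number of bits per exogenous variable, up to a constant factor, in every diagram of bounded degree whose variables have at least three response functions.

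## 1 Introduction

This paper concerns the size of the models over which counterfactual probabilities are bounded. A causal diagram and a collection of observational and experimental distributions usually leave a counterfactual probability undetermined. Its tight bound is an optimum over all compatible SCMs, whose unobserved variables have arbitrary domains. General methods for computing the bound first make these domains finite.

Balke and Pearl (1994) did so for the instrumental variable diagram. Zhang, Tian and Bareinboim (2021, Thm. 1) treated every diagram. They proved that all counterfactual distributions are preserved when each exogenous variable $U$ has

$$
d_U=\prod_{V\in\mathbf C(U)}\bigl|\Omega_{PA_V}\mapsto\Omega_V\bigr| \tag{1}
$$

states, where $\mathbf C(U)$ is the c-component of $U$. Representations of this kind turn partial identification into polynomial programming (see also Duarte et al. 2024; Bellot 2026).

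The number in Eq. (1) is exponential in the size of the c-component, even if $U$ has only two children. Take a chain of 100 variables, each with four response functions, and one confounder for each consecutive pair. Eq. (1) asks for about $1.6\times10^{60}$ states. We will see that $1.2\times10^{48}$ states suffice, and that some confounder needs more than $10^{46}$. If every counterfactual probability may move by $0.01$, then $307{,}200$ states suffice.

Our aim is to determine how far Eq. (1) can be lowered. We make four contributions. (1) We give smaller cardinalities that preserve all counterfactual distributions exactly in any diagram, with a nearly matching lower bound. (2) For pairwise confounding, we give cardinalities that are exactly or asymptotically optimal. (3) We show that, at a small error, the c-component in Eq. (1) can be replaced by a ball around $U$. (4) We prove that the growth of these balls characterizes the number of states required at every sufficiently small error. Complete proofs are in Appendices A and B.

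### 1.1 Preliminaries

An SCM $M$ (Pearl 2009, Ch. 7) has finitely many endogenous variables $\mathbf V$ and mutually independent exogenous variables $\mathbf U$. Each $V$ is set by a measurable function $v\gets f_V(pa_V,u_V)$. The acyclic causal diagram $\mathcal G$ lists the permitted arguments $PA_V\subseteq\mathbf V$ and $U_V\subseteq\mathbf U$. Endogenous domains $\Omega_V$ are fixed and finite, with at least two elements. Exogenous domains are arbitrary. Every $V$ has an exogenous parent, and every $U$ has a nonempty set of children $ch(U)$. We write $\mathscr M(\mathcal G)$ for the set of these SCMs, and $\mathbf Y_{\mathbf x}$ for the value of $\mathbf Y$ under the intervention $\mathrm{do}(\mathbf x)$.

The *response* of $V$ is the random function $R_V=f_V(\cdot,U_V)$. It takes

$$
m_V=\bigl|\Omega_{PA_V}\mapsto\Omega_V\bigr|
$$

values, which we label $0,\dots,m_V-1$. Any measurable maps $u_V\mapsto R_V$ define an SCM in $\mathscr M(\mathcal G)$.

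Every counterfactual variable is a fixed function of $\mathbf R=(R_V)_{V\in\mathbf V}$, by recursive substitution. Conversely, $R_V$ is the tuple of counterfactuals $(V_{pa_V})_{pa_V}$. Therefore

$$
\mathrm{dist}(M,N):=\mathrm{TV}\bigl(P_M(\mathbf R),P_N(\mathbf R)\bigr)
$$

is the largest difference between the probabilities that $M$ and $N$ assign to an event about counterfactuals $\mathbf Y_{\mathbf x},\dots,\mathbf Z_{\mathbf w}$. Here $\mathrm{TV}$ is total variation distance. We call $M$ and $N$ *equivalent* if this distance is zero.

The *confounding graph* $H$ on $\mathbf V$ joins two variables when they share an exogenous parent. Its connected components are the *c-components* (Tian and Pearl 2002). We write $\mathbf C(U)$ for the one containing $ch(U)$, and $\mathbf U_{\mathbf C}$ for the exogenous parents of $\mathbf C$.

For $\Delta\ge2$, a diagram has *degree at most $\Delta$* if $|ch(U)|\le\Delta$ and $|U_V|\le\Delta$ for all $U$ and $V$. A family of diagrams is *sparse* if the degree and all $m_V$ are bounded by constants. Logarithms are natural unless a base is shown.

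## 2 Exact Representation of Counterfactual Distributions

**Definition 1.** Positive integers $(c_U)_{U\in\mathbf U}$ are *$\epsilon$-canonical* for $\mathcal G$ if, for every $M\in\mathscr M(\mathcal G)$, there is $N\in\mathscr M(\mathcal G)$ with $|\Omega_U|\le c_U$ for all $U$ and $\mathrm{dist}(M,N)\le\epsilon$. They are *canonical* if this holds with $\epsilon=0$.

In these terms, the theorem of Zhang, Tian and Bareinboim says that the numbers $d_U$ are canonical. Different c-components have disjoint exogenous parents, and hence independent responses. Canonical cardinalities can therefore be chosen separately for each c-component.

### 2.1 Canonical Cardinalities from Connected Sets

Eq. (1) counts all joint values of the responses. Independence of the exogenous variables makes many of the corresponding probabilities redundant.

**Definition 2.** A nonempty set $\mathbf S\subseteq\mathbf V$ is *connected* if it induces a connected subgraph of $H$. For a c-component $\mathbf C$ and an exogenous variable $U$, let

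$$
D_{\mathbf C}=\sum_{\substack{\mathbf S\text{ connected}\\ \mathbf S\subseteq\mathbf C}}\ \prod_{V\in\mathbf S}(m_V-1),
\qquad
D_U=\sum_{\substack{\mathbf S\text{ connected}\\ \mathbf S\cap ch(U)\ne\emptyset}}\ \prod_{V\in\mathbf S}(m_V-1).
$$

**Theorem 1.** *For every causal diagram, the following hold.*

1. *The cardinalities $1+D_U$ are canonical.*
2. *We have $1+D_U\le d_U$. In a sparse family, $1+D_U=O(e^{-a|\mathbf C(U)|})\,d_U$ for a constant $a>0$.*
3. *Any canonical cardinalities satisfy, for every c-component $\mathbf C$,*
$$
\sum_{U\in\mathbf U_{\mathbf C}}(c_U-1)\ge D_{\mathbf C}. \tag{2}
$$

Since $D_U\le D_{\mathbf C}$, the largest cardinality in part 1 is within a factor $|\mathbf U_{\mathbf C}|$ of the best possible. For example, suppose $H$ is a path on $n$ variables with $m_V=m$. Then $d_U=m^n$, while

$$
D_{\mathbf C}=\sum_{k=1}^n(n-k+1)(m-1)^k .
$$

This is $\Theta(3^n)$ for $m=4$, and $n(n+1)/2$ for $m=2$.

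### 2.2 Optimal Cardinalities for Pairwise Confounding

We next turn to diagrams that can be drawn with bidirected edges, where the remaining factor can be removed in two regimes.

**Definition 3.** A diagram is *pairwise* if every exogenous variable is either *private* (one child) or a *confounder* (two children), and distinct confounders have distinct pairs of children. Confounders are then the edges of $H$. A *leaf* is a vertex of degree one in $H$. A confounder is *inner* if neither child is a leaf.

Fix a c-component $\mathbf C$ with at least two variables. Its *main* confounders are the inner ones. If there are none, $\mathbf C$ is a star, and we declare one arbitrary confounder to be main. Put

$$
c^*_U=\begin{cases}
1+D_U&\text{if $U$ is a main confounder},\\
m_W&\text{if $U$ is another confounder, with leaf child $W$},\\
1&\text{if $U$ is private.}
\end{cases}
$$

**Theorem 2.** *Let $\mathcal G$ be pairwise of degree at most $\Delta$. Put $J=\sum_{V\in\mathbf C}\lceil\log_2m_V\rceil$ and $t=(2J+2)^\Delta$.*

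1. *The cardinalities $c_U^*$ are canonical for $\mathbf C$.*
2. *If $\mathbf C$ has at most one inner confounder, they attain equality in Eq. (2). Their sum is thus the least possible.*
3. *Suppose that $\mathbf C$ has an inner confounder and that $m_V>t$ for all $V\in\mathbf C$. Then there is $M\in\mathscr M(\mathcal G)$ such that every equivalent SCM in $\mathscr M(\mathcal G)$ satisfies*
$$
|\Omega_U|\ge c_U^*\prod_{V\in\mathbf C}\Bigl(1-\frac t{m_V}\Bigr)\qquad\text{for all }U\in\mathbf U_{\mathbf C}.
$$

For fixed $\Delta$, the number $t$ is polylogarithmic in $d_U$. Whenever $\sum_{V\in\mathbf C}t/m_V\to0$, part 3 shows that each $c_U^*$ is optimal up to a factor $1+o(1)$. This holds even if all other exogenous variables may be continuous.

**Related work.** Rosset, Gisin and Wolfe (2018) introduced the use of Carathéodory's theorem for latent networks; see also Fraser (2020). Their Proposition 3, which allows private randomization, gives $d_U-\prod_{V\in\mathbf C(U)\setminus ch(U)}m_V$ states when applied to $\mathbf R_{\mathbf C(U)}$. This is at least $d_U/2$. They expected that network structure could improve their bound, and raised the question for the triangle. Theorem 1 gives an exponential improvement in sparse diagrams. Theorem 2 shows that their bound for the triangle is asymptotically tight as the number of outcomes grows.

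Smaller domains are known when only particular distributions or queries must be preserved (Zhang, Tian and Bareinboim 2022; Choe et al. 2026). Our results preserve all counterfactuals.

Several ingredients come from earlier work. The parametrization by connected sets is due to Drton and Richardson (2008) and Drton (2009). The dimension behind Eq. (2) is a special case of the main theorem of Evans (2018), and we include a short proof in the spirit of his perturbation argument. The scarcity of connected sets in graphs of bounded degree was used by Björklund et al. (2012). The reduction at a leaf appears in Branciard et al. (2012). Forcing a value into a shared source by making both children display it is an idea of Fritz (2012).

## 3 Approximate Representation of Counterfactual Distributions

By Eq. (2), exact representations are generally exponential in size. This section shows that a small error removes the exponential growth.

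### 3.1 From C-Components to Balls

**Definition 4.** For $i\ge1$, the *ball* $\mathbf B_i(U)$ consists of the variables at distance at most $i-1$ from $ch(U)$ in $H$. Let $\mathbf B_0(U)=\emptyset$ and $b_i(U)=\prod_{V\in\mathbf B_i(U)}m_V$.

Thus $b_1(U)$ involves only the children of $U$, and $b_i(U)=d_U$ for large $i$.

**Theorem 3.** *Let $\mathcal G$ be any diagram, and choose positive integers $K_U$ and $s_U$. The cardinalities $\min\{3K_U,\,1+D_U\}$ are $\eta$-canonical, where*

$$
\eta=\sum_{U:\,K_U<d_U}\ \prod_{i=1}^{s_U}\sqrt{\frac{b_i(U)}{K_U}} .
$$

*In particular, for all $s\ge1$ and $0<\epsilon<1$, the following cardinalities are $\epsilon$-canonical:*

$$
3\left\lceil\Bigl(\frac{|\mathbf U|}{\epsilon}\Bigr)^{2/s}\prod_{V\in\mathbf B_s(U)}\bigl|\Omega_{PA_V}\mapsto\Omega_V\bigr|\right\rceil . \tag{3}
$$

In degree at most $\Delta$, each vertex of $H$ has at most $\Delta(\Delta-1)$ neighbors. Hence

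$$
|\mathbf B_i(U)|\le\Delta^{2i-1}. \tag{4}
$$

Consider a sparse family with $n=|\mathbf V|$, and put $\ell=\log(n/\epsilon)$. For large $\ell$, take $s=\lceil\log\ell/(4\log\Delta)\rceil$. The logarithm of Eq. (3) is then $O(\sqrt\ell+\ell/\log\ell)$. It therefore suffices to give each exogenous variable

$$
(n/\epsilon)^{O(1/\log\log(n/\epsilon))}
$$

states, however large its c-component is.

The next result shows that the dependence on balls is intrinsic. Let $c(\mathcal G,\epsilon)$ be the least $c$ for which the constant cardinalities $c_U=c$ are $\epsilon$-canonical.

**Definition 5.** For an integer $L\ge2$, let

$$
s_U(L)=\sup\{s\ge0: b_s(U)\le L\},\qquad \Gamma(L)=\sum_{U\in\mathbf U}L^{-s_U(L)},
$$

with $L^{-\infty}=0$. Let $L(\mathcal G,\epsilon)$ be the least integer $L\ge2$ with $\Gamma(L)\le\epsilon$.

**Theorem 4.** *For each $\Delta$ there is $\gamma>0$ with the following property. If $\mathcal G$ has degree at most $\Delta$, all $m_V\ge3$, and $0\le\epsilon<1/32$, then*

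$$
L(\mathcal G,\epsilon)^{\gamma}\le c(\mathcal G,\epsilon)\le3L(\mathcal G,\epsilon)^3 .
$$

No upper bound on $m_V$ is assumed. The condition $m_V\ge3$ holds unless $V$ is binary and has no endogenous parent. It cannot be dropped: a path with $m_V=2$ has $L(\mathcal G,0)=2^n$, but $c(\mathcal G,0)=O(n^2)$ by Theorem 1.

**Related work.** The closest result is that of Uchibori et al. (2026), who compress each source of a network by independent sampling. Applied to $\mathbf R$ in a sparse diagram, their bound uses $O(n^3/\epsilon^2)$ states and controls the probability of each single outcome. Theorem 3 uses subpolynomially many states and controls every event. The distinction matters because a counterfactual event is typically a union of exponentially many outcomes.

Our proof matches leading singular directions with positive weights, as in kernel quadrature (Hayakawa, Oberhauser and Lyons 2022). Its rounding step is a variant of discrepancy-based rounding (Bansal 2019; Reis and Rothvoss 2022). The gain comes from the diagram: each layer around $U$ contributes another factor $\sqrt{b_i(U)/K_U}$ to the error.

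### 3.2 Bounding Counterfactual Probabilities

Suppose that distributions $\{P(\mathbf V_{\mathbf z}):\mathbf z\in\mathbb Z\}$ are generated by an SCM in $\mathscr M(\mathcal G)$, where $\mathbb Z$ is a finite set of interventions. Let $[l,r]$ be the resulting tight bound on a counterfactual probability. Fix $\epsilon$-canonical cardinalities, and let $[l_\epsilon,r_\epsilon]$ solve

$$
\min/\max_N\ P_N(\mathbf y_{\mathbf x},\dots,\mathbf z_{\mathbf w})
\quad\text{s.t.}\quad
\mathrm{TV}\bigl(P_N(\mathbf V_{\mathbf z}),P(\mathbf V_{\mathbf z})\bigr)\le\epsilon\quad\forall\mathbf z\in\mathbb Z
$$

over SCMs with these cardinalities. With slack variables, this is a polynomial program in the parametrization of Zhang, Tian and Bareinboim.

**Corollary 1.** *We have $[l,r]\subseteq[l_\epsilon-\epsilon,\,r_\epsilon+\epsilon]$. The intervals coincide for $\epsilon=0$, and the second converges to the first as $\epsilon\to0$.*

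## 4 Examples

**Example 1: Small diagrams.** Both diagrams here are from Zhang, Tian and Bareinboim (2021), with binary variables. For $Z\to X\to Y$ with confounders on $\{Z,Y\}$ and $\{X,Y\}$, Eq. (1) gives $(32,32)$ and Theorem 2 gives $(2,28)$. For $Z\to W\to X\to Y$ with consecutive variables confounded, $(128,128,128)$ becomes $(2,91,4)$. Both new totals are the least possible.

**Example 2: Triangle.** Let three variables with $m_V=m$ be confounded in pairs, each also having private noise. The bound of Rosset, Gisin and Wolfe is $m^3-m$. By Theorem 2, a single distribution forces all three confounders to have at least $m^3-O(m^2\log^2m)$ states.

**Example 3: Paths, grids and trees.** Consider a sparse family with $H$ connected, $n=|\mathbf V|$ and all $m_V\ge3$. Then $|\mathbf U|=\Theta(n)$ and $\log b_i(U)=\Theta(|\mathbf B_i(U)|)$. The middle column below holds for $\log L$ between a large constant and a small multiple of $n$. Once $\log L$ exceeds a large multiple of $n$, we have $\Gamma(L)=0$. Solving $\Gamma(L)\le\epsilon$ and applying Theorem 4 gives the last column, where $\ell=\log(n/\epsilon)$ and $\epsilon<1/32$.

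| Confounding graph | $s_U(L)$ | $\log c(\mathcal G,\epsilon)$ |
|---|---|---|
| Path or cycle | $\Theta(\log L)$ | $\Theta(\min\{n,\sqrt\ell\})$ |
| Cubical grid of fixed dimension $p$ | $\Theta((\log L)^{1/p})$ | $\Theta(\min\{n,\ell^{p/(p+1)}\})$ |
| Complete binary tree | $\Theta(\log\log L)$ | $\Theta(\min\{n,\ell/\log\ell\})$ |

Trees show that the subpolynomial bound following Theorem 3 is optimal up to the constant in its exponent.

## 5 Conclusion

We lowered the exogenous cardinalities of canonical SCMs and proved corresponding lower bounds. Connected sets govern exact representation, and the growth of balls governs approximate representation. Two gaps remain. Outside the cases of Theorem 2, the exact bounds may differ by a factor $|\mathbf U_{\mathbf C}|$. In Theorem 4, the best exponents are not determined. These results concern model size and do not give an efficient solver for the polynomial programs.

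## References

- Balke, A.; Pearl, J. 1994. Counterfactual probabilities: computational methods, bounds and applications. *UAI*.
- Bansal, N. 2019. On a generalization of iterated and randomized rounding. *STOC*.
- Bellot, A. 2026. A graphical criterion for linear causal bounds. arXiv:2611.33950.
- Björklund, A.; Husfeldt, T.; Kaski, P.; Koivisto, M. 2012. The traveling salesman problem in bounded degree graphs. *ACM Trans. Algorithms* 8.
- Branciard, C.; Rosset, D.; Gisin, N.; Pironio, S. 2012. Bilocal versus nonbilocal correlations in entanglement-swapping experiments. *Phys. Rev. A* 85.
- Choe, Y.; Kwon, Y.; Park, M. W.; Lee, S. 2026. Canonical domain reduction for partial counterfactual identification. *UAI*.
- Drton, M. 2009. Discrete chain graph models. *Bernoulli* 15.
- Drton, M.; Richardson, T. S. 2008. Binary models for marginal independence. *J. R. Stat. Soc. B* 70.
- Duarte, G.; Finkelstein, N.; Knox, D.; Mummolo, J.; Shpitser, I. 2024. An automated approach to causal inference in discrete settings. *J. Amer. Statist. Assoc.* 119.
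- Evans, R. J. 2018. Margins of discrete Bayesian networks. *Ann. Statist.* 46.
- Fraser, T. C. 2020. A combinatorial solution to causal compatibility. *J. Causal Inference* 8.
- Fritz, T. 2012. Beyond Bell's theorem: correlation scenarios. *New J. Phys.* 14.
- Hayakawa, S.; Oberhauser, H.; Lyons, T. 2022. Positively weighted kernel quadrature via subsampling. *NeurIPS*.
- Horn, R. A.; Johnson, C. R. 1991. *Topics in Matrix Analysis*. Cambridge.
- Pearl, J. 2009. *Causality*, 2nd ed. Cambridge.
- Reis, V.; Rothvoss, T. 2022. Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614.
- Rosset, D.; Gisin, N.; Wolfe, E. 2018. Universal bound on the cardinality of local hidden variables in networks. *Quantum Inf. Comput.* 18.
- Rubin, H.; Wesler, O. 1958. A note on convexity in Euclidean $n$-space. *Proc. Amer. Math. Soc.* 9.
- Tian, J.; Pearl, J. 2002. A general identification condition for causal effects. *AAAI*.
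- Uchibori, Y.; Zheng, A.; Anshu, A.; Sikora, J. 2026. Randomness compression in communication networks. arXiv:2603.13197.
- Zhang, J.; Tian, J.; Bareinboim, E. 2021. Partial counterfactual identification from observational and experimental data. arXiv:2110.05690. Revised version: *ICML*, 2022.

## A. On Exact Canonical Cardinalities

To *append* an independent random variable to $U$ means to replace $U$ by the pair. This leaves the diagram unchanged.

### A.1 Connected Sets and Dimension

A *pattern* is a pair $(\mathbf S,y)$ with $\mathbf S$ connected and $y\in\prod_{V\in\mathbf S}\{1,\dots,m_V-1\}$. There are $D_{\mathbf C}$ patterns inside $\mathbf C$, and $D_U$ patterns meeting $ch(U)$.

**Lemma 1.** *In any SCM, the distribution of $U$ can be replaced by one supported on at most $1+D_U$ of its states, without changing the law of $\mathbf R$.*

*Proof.* We have $\mathbf 1_{R_V=0}=1-\sum_{h\ge1}\mathbf 1_{R_V=h}$. So the law of $\mathbf R$ is determined by the probabilities $P(\mathbf R_{\mathbf S}=y)$, where $\mathbf S$ is arbitrary and $y$ has no zero entry. Each such probability factors over the connected components of $\mathbf S$, which have disjoint exogenous parents. Hence the probabilities of patterns determine the law.

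Patterns that miss $ch(U)$ do not depend on the distribution of $U$. Let $\psi(u)\in\mathbb R^{D_U}$ list the probabilities of the other patterns when $U$ is fixed to $u$. By Fubini's theorem, $\psi$ is measurable and $\mathbb E\psi(U)$ lists their original probabilities.

An integrable random vector taking values in a convex subset of a Euclidean space has its mean in that subset (Rubin and Wesler 1958). Thus $\mathbb E\psi(U)$ lies in the convex hull of $\psi(\Omega_U)$. By Carathéodory's theorem, it is a convex combination of at most $1+D_U$ values $\psi(u)$. Use the coefficients as the new distribution. ∎

**Lemma 2.** *The attainable laws of $\mathbf R_{\mathbf C}$ contain a smooth manifold of dimension $D_{\mathbf C}$.*

*Proof.* For each pattern $a=(\mathbf S,y)$ inside $\mathbf C$, fix a spanning tree of $\mathbf S$ in $H$. For each tree edge, append a fresh uniform sign to a common exogenous parent of its endpoints. For $V\in\mathbf S$, let $\xi_{a,V}$ be the product of the signs on the tree edges at $V$, an empty product being $1$. For $\mathbf S'\subseteq\mathbf S$,

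$$
\mathbb E\prod_{V\in\mathbf S'}\xi_{a,V}=
\begin{cases}1&\mathbf S'\in\{\emptyset,\mathbf S\},\\0&\text{otherwise,}\end{cases} \tag{5}
$$

because in the second case some tree edge has exactly one endpoint in $\mathbf S'$.

Let $\omega_V$ be the uniform distribution on the responses of $V$, and let $e_h$ be the point mass at $h$. Given the signs, draw the $R_V$ independently from

$$
\omega_V+\sum_{a=(\mathbf S,y):\,V\in\mathbf S}\lambda_{a,V}\,\xi_{a,V}\,(e_{y_V}-e_0).
$$

This is a probability vector for all sufficiently small real $\lambda_{a,V}$. The noise for the draw is appended to an exogenous parent of $V$.

Expand the product over $V$ and apply Eq. (5). The joint law is a polynomial in the numbers $\tau_a=\prod_{V\in\mathbf S}\lambda_{a,V}$, which range over a neighborhood of zero in $\mathbb R^{D_{\mathbf C}}$. Its derivative in $\tau_a$ at zero is

$$
\bigotimes_{V\in\mathbf S}(e_{y_V}-e_0)\otimes\bigotimes_{V\in\mathbf C\setminus\mathbf S}\omega_V .
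$$

These derivatives are distinct members of a tensor product basis. The map is therefore an embedding near zero. ∎

**Proof of Theorem 1.** Part 1 follows by applying Lemma 1 to each exogenous variable in turn.

For part 2, let $\mathbf C=\mathbf C(U)$. Form a random set by including each $V\in\mathbf C$ independently with probability $1-1/m_V$. A given set $\mathbf S$ has probability $\prod_{V\in\mathbf S}(m_V-1)/d_U$. So $(1+D_{\mathbf C})/d_U$ is the probability that the set is empty or connected. This gives $1+D_U\le d_U$.

Suppose now that the degree is at most $\Delta$ and all $m_V\le m$. Closed neighborhoods in $H$ have at most $\Delta^2$ elements. Greedily choose at least $|\mathbf C|/\Delta^4$ vertices with disjoint closed neighborhoods. Each is an isolated member of the random set with probability at least $\frac12m^{-\Delta^2}$, independently of the others. An empty or connected set has at most one isolated member, and this event has probability $O(e^{-a|\mathbf C|})$.

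For part 3, fix canonical cardinalities $c_U$. There are finitely many choices of structural functions. For each choice, the law of $\mathbf R_{\mathbf C}$ is a polynomial function on a product of simplices of total dimension $\sum_{U\in\mathbf U_{\mathbf C}}(c_U-1)$. Lipschitz maps and finite unions do not increase Hausdorff dimension. Lemma 2 now gives Eq. (2). ∎

### A.2 Forcing Many Exogenous States

In the next construction, every confounder guesses the entire outcome. Occasional tests of single bits force any equivalent model to store this guess.

**Lemma 3.** *Under the assumptions of Theorem 2(3), there is an SCM $M$ with the following property. In every equivalent SCM, each inner confounder of $\mathbf C$ has at least $\prod_{V\in\mathbf C}(m_V-t)$ states, and each confounder with a leaf child $W\in\mathbf C$ has at least $m_W-t$ states.*

*Proof.* Let $\mathcal Y=\prod_{V\in\mathbf C}\{1,\dots,m_V-t\}$. Binary encoding gives functions $\chi_1,\dots,\chi_J:\mathcal Y\to\{0,1\}$ that together determine $y$, each depending on a single coordinate.

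**Construction.** In $M$, each confounder carries a uniform *mode* in $\{0,\dots,J\}$ and an independent uniform *label* in $\mathcal Y$. Private variables are ignored. A variable $V$ responds as follows.

- If all incident modes are $0$ and all incident labels equal some $y$, it responds $y_V$.
- If all incident modes are $0$ and the labels disagree, it responds with a failure symbol.
- Otherwise, let $j$ be the largest incident mode. It responds with a *report* listing the mode of each incident edge and the bit $\chi_j$ of that edge's label.

The failure symbol and the reports need at most $(J+1)^\Delta2^\Delta=t$ values, so they fit among the remaining responses. Every $y\in\mathcal Y$ is an outcome of positive probability.

Let $N$ be equivalent to $M$. By Lemma 1 we may assume, without increasing any cardinality, that its domains are finite and all its states have positive probability. Then:

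$$
\text{every exogenous configuration of $N$ gives an outcome that is possible in $M$.} \tag{6}
$$

**Recovering modes.** The response of a variable displays a mode for each incident edge, namely $0$ if the response is not a report. By (6), the endpoints of an edge $e$ always display the same mode for it. They share no exogenous parent other than $e$, so this mode is a function of the state of $e$ alone. Every mode occurs. For each $j\ge1$, we can therefore fix a configuration $\mathbf u^j$ in which all edges of $\mathbf C$ have mode $j$.

**Recovering bits.** Let $u$ be a state of $e$ with mode $0$. Start from $\mathbf u^j$ and set $e$ to $u$. Each non-leaf endpoint of $e$ then gives a report with largest mode $j$. There is at least one such endpoint, since $\mathbf C$ is connected and has more than two variables. If there are two, they report the same bit for $e$, by (6). Call this bit $\beta_j(e,u)$.

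**Recovering the outcome.** Fix $y\in\mathcal Y$ and a configuration $\mathbf u$ of $N$ with outcome $y$. All its modes are $0$. For a non-leaf $V$, let $\mathbf L_V$ consist of $V$ and its leaf neighbors. Take the exogenous parents of $\mathbf L_V$ from $\mathbf u$, and all other exogenous variables from $\mathbf u^j$.

In this configuration, the members of $\mathbf L_V$ respond as in $y$. A non-leaf neighbor $W$ of $V$ takes only $e=\{V,W\}$ from $\mathbf u$, so it reports $\beta_j(e,u_e)$ for $e$. By (6), this outcome occurs in $M$. There, the edges at $V$ must share a label $y'$ satisfying

$$
y'_{\mathbf L_V}=y_{\mathbf L_V},\qquad \beta_j(e,u_e)=\chi_j(y')\quad\text{for every inner edge $e$ at $V$}. \tag{7}
$$

The inner edges form a connected graph that covers all non-leaves. By Eq. (7), the bit $\beta_j(e,u_e)$ is thus the same for all inner edges. Choose $V$ so that $\mathbf L_V$ contains the coordinate on which $\chi_j$ depends. Eq. (7) shows that the common bit is $\chi_j(y)$. This holds for every $j$, so $u_e$ determines $y$. Each inner edge therefore has at least $|\mathcal Y|$ states.

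Finally, let $e$ have a leaf child $W$. Take the exogenous parents of $W$ from $\mathbf u$ and the rest from $\mathbf u^j$. Then $W$ responds $y_W$, and its neighbor reports $\beta_j(e,u_e)$. By (6), this bit equals $\chi_j(y)$ whenever $\chi_j$ encodes the coordinate $W$. So $u_e$ determines $y_W$. ∎

**Proof of Theorem 2.** For part 1, start from a finite SCM, as Theorem 1 permits. Move each private variable into a confounder of its child, leaving a variable with one state.

Let $U$ be a confounder that is not main, with leaf child $W$ and other child $V$. The response $R_W$ is now a function of $U$. For each value $h$ of positive probability, draw an independent $\Xi_h$ from the law of $U$ given $R_W=h$. Append the family $(\Xi_h)_h$ to a main confounder at $V$; one exists because $V$ is not a leaf. Let $U$ carry only $R_W$, and let $V$ use $\Xi_{R_W}$ in place of the old $U$. The law of $\mathbf R$ is unchanged. After treating all such $U$, apply Lemma 1 to the main confounders.

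For part 2, there is exactly one main confounder $U$. The connected subsets of $\mathbf C$ that miss $ch(U)$ are the single leaves $W$ of the other confounders. Hence $D_{\mathbf C}=D_U+\sum_W(m_W-1)$, which is equality in Eq. (2).

Part 3 follows from Lemma 3 and $1+D_U\le d_U$. ∎

## B. On Approximate Canonical Cardinalities

### B.1 Compressing One Exogenous Variable

**Lemma 4.** *Let $\mu$ be a distribution on a finite set, and let $\phi(u)$ be Euclidean vectors of norm at most $1$. Let $E$ be a subspace of dimension at most $K-1$. There is a distribution $\nu$ on the same set, with at most $3K$ atoms, such that*

$$
z=\sum_u(\nu(u)-\mu(u))\phi(u)
$$

*is orthogonal to $E$ and satisfies $\|z\|^2\le2/K$.*

*Proof.* Split atoms into copies so that every mass is at most $1/K$. The copies are merged again at the end. Write $z(w)=\sum_u(w_u-\mu(u))\phi(u)$, and consider the polytope

$$
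0\le w_u\le1/K,\qquad\sum_uw_u=1,\qquad z(w)\perp E .
$$

It contains $\mu$ and is defined by at most $K$ equalities. Minimize $\Phi(w)=\|z(w)\|^2-2\sum_uw_u^2$ over it. Among the minimizers, choose one for which $F=\{u:0<w_u<1/K\}$ has the fewest elements.

Suppose $|F|\ge2K$. The directions supported on $F$ that preserve the equalities form a space of dimension at least $|F|/2$. The positive semidefinite form $v\mapsto\|\sum_{u\in F}v_u\phi(u)\|^2$ has trace at most $|F|$, and so does its restriction to this space. The space thus contains some $v\ne0$ on which the form is at most $2\|v\|^2$.

Consequently $\Phi$ is concave along the line through $w$ in direction $v$. Its minimizer $w$ is interior to the feasible segment, so $\Phi$ is constant on that segment. An endpoint is then a minimizer with smaller $F$, a contradiction.

Hence $|F|<2K$. At most $K$ coordinates equal $1/K$, so $w$ has at most $3K$ atoms. Finally, $\Phi(w)\le\Phi(\mu)\le0$ gives $\|z(w)\|^2\le2\sum_uw_u^2\le2/K$. ∎

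Write $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for the singular values of a matrix, padded with zeros. Horn's inequality (Horn and Johnson 1991, Thm. 3.3.4) states that $\prod_{j\le K}\sigma_j(AB)\le\prod_{j\le K}\sigma_j(A)\sigma_j(B)$. The arithmetic–geometric mean inequality gives $\prod_{j\le K}\sigma_j(A)\le(\|A\|_F^2/K)^{K/2}$, where $\|\cdot\|_F$ is the Frobenius norm. Together these imply that a product $T$ of matrices $T_i$ satisfies

$$
\sigma_K(T)\le\prod_i\frac{\|T_i\|_F}{\sqrt K}. \tag{8}
$$

**Lemma 5.** *In an SCM with finite exogenous domains, fix $U$ and integers $K,s\ge1$. The distribution of $U$ can be replaced by one on at most $3K$ of its states, so that the law of $\mathbf R$ moves by at most $\prod_{i=1}^s\sqrt{b_i(U)/K}$ in total variation.*

*Proof.* We omit $U$ from $\mathbf B_i(U)$ and $b_i(U)$.

**Layers.** Put $X_i=\mathbf R_{\mathbf B_i\setminus\mathbf B_{i-1}}$ and $W_0=U$. For $i\ge1$, let $W_i$ collect the exogenous variables other than $U$ that have a child in $\mathbf B_i$ and none in $\mathbf B_{i-1}$. Let $p_i$ be the law of $W_i$. Empty tuples are treated as constants.

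The $W_i$ are independent, and all children of $W_i$ lie in $\mathbf B_{i+1}$. It follows that $X_i=g_i(W_{i-1},W_i)$ for some function $g_i$. It also follows that responses outside $\mathbf B_s$ do not depend on $W_0,\dots,W_{s-1}$. So $\mathbf R$ is a fixed function of $(X_1,\dots,X_s,W_s)$ and of exogenous variables independent of this tuple. It suffices to bound the change in the law of the tuple.

**Factorization.** Define vectors $\phi_i(u)$ with coordinates

$$
\phi_i(u)[x_1,\dots,x_i,w]=\sqrt{p_i(w)}\;P(x_1,\dots,x_i\mid U=u,W_i=w),
$$

where conditioning means fixing the independent inputs. Since $X_1$ is determined by $U$ and $W_1$, we have $\|\phi_1(u)\|=1$. For $i\ge2$, define the matrix

$$
A_i[(x,w),w']=\sqrt{p_i(w)\,p_{i-1}(w')}\;\mathbf 1_{g_i(w',w)=x}.
$$

Each pair $(w',w)$ gives exactly one $x$, so $\|A_i\|_F=1$. Summing over $W_{i-1}$ gives $\phi_i(u)=T_i\phi_{i-1}(u)$. Here $T_i=I\otimes A_i$, and the identity acts on the $b_{i-1}$ values of $(x_1,\dots,x_{i-1})$. Hence $\|T_i\|_F^2=b_{i-1}$. For $T=T_s\cdots T_2$, Eq. (8) yields

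$$
\sigma_K(T)\le\prod_{i=1}^{s-1}\sqrt{b_i/K}.
$$

This also holds for $s=1$, where $T=I$.

**Rounding.** Let $E$ be spanned by the first $K-1$ right singular vectors of $T$, or be the whole domain if that has smaller dimension. Apply Lemma 4 to $\phi_1$ and $E$. The resulting $z$ satisfies $\|Tz\|\le\sigma_K(T)\sqrt{2/K}$.

The probability of $(x_1,\dots,x_s,w)$ changes by $\sqrt{p_s(w)}\,(Tz)[x_1,\dots,x_s,w]$. By Cauchy–Schwarz, the total variation distance is at most

$$
\tfrac12\sqrt{b_s}\,\|Tz\|\le\prod_{i=1}^s\sqrt{b_i/K}. \qquad∎
$$

**Proof of Theorem 3.** First apply Theorem 1. Variables with $K_U\ge d_U$ then already have few enough states. Apply Lemma 5 to the others in turn, and add the errors by the triangle inequality. No support grows in this process.

For Eq. (3), take $s_U=s$ and $K_U=\lceil b_s(U)(|\mathbf U|/\epsilon)^{2/s}\rceil$. Each term of $\eta$ is at most $(b_s(U)/K_U)^{s/2}\le\epsilon/|\mathbf U|$. ∎

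### B.2 Lower Bounds from Balls

Call an SCM *$c$-state* if every exogenous domain has at most $c$ elements. In this subsection the degree is at most $\Delta$ and all $m_V\ge3$.

**Lemma 6.** *The following holds for every integer $\alpha$ that is large enough in terms of $\Delta$. Let $c\ge2$ and $Q_0=c^\alpha$, and suppose $b_{s+1}(U)\ge Q_0^2$ for some $s\ge0$. Then there are a nonempty set $\mathbf S\subseteq\mathbf B_{s+1}(U)$ and an attainable law of $\mathbf R_{\mathbf S}$ whose total variation distance from the law in any $c$-state SCM exceeds $(2Q_0)^{-s}/32$.*

*Proof.* Let $\rho(V)$ be the distance from $V$ to $ch(U)$.

**Choosing the set.** Scan $\mathbf B_{s+1}(U)$ in order of increasing $\rho$, keeping the product $\Pi$ of the numbers $q_V$ chosen so far. If $\Pi(m_V-1)<Q_0$, set $q_V=m_V-1$ and continue. Otherwise set $q_V=\lceil Q_0/\Pi\rceil$ and stop. The scan does stop, because $m_V-1\ge\sqrt{m_V}$.

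Let $\mathbf S$ be the set of scanned variables. Put $\mathcal Y=\prod_{V\in\mathbf S}\{1,\dots,q_V\}$ and $Q=|\mathcal Y|$. Then

$$
2\le q_V\le m_V-1,\qquad Q_0\le Q<2Q_0,\qquad|\mathbf S|\le\log_2Q .
$$

Make $\mathbf S$ a forest with roots $\mathbf S\cap ch(U)$, by attaching each other $V$ to a neighbor at distance $\rho(V)-1$. Let $\mathbf T_V$ be the subtree rooted at $V$.

**A large family of laws.** Fix $\mathcal A\subseteq\mathcal Y$. Let $U$ carry a uniform $Y\in\mathcal Y$, and put $G_V=Y_{\mathbf T_V}$ for each root $V$. For each non-root $V$, draw an independent uniform guess $G_V\in\prod_{W\in\mathbf T_V}\{1,\dots,q_W\}$. Append it to an exogenous variable shared by $V$ and its forest parent.

Each $V$ checks that $G_W$ is the restriction of $G_V$ to $\mathbf T_W$, for every forest child $W$. Each root also checks that $Y\in\mathcal A$. If its checks pass, $V$ responds with its own coordinate of $G_V$. Otherwise it responds $0$.

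For $y\in\mathcal Y$, the event $\mathbf R_{\mathbf S}=y$ occurs exactly when $Y=y\in\mathcal A$ and all guesses agree with $y$. The coordinate $W$ appears in $\rho(W)$ non-root guesses. The resulting law $P_{\mathcal A}$ therefore satisfies

$$
P_{\mathcal A}(y)=\frac\pi Q\,\mathbf 1_{y\in\mathcal A},\qquad\pi=\prod_{W\in\mathbf S}q_W^{-\rho(W)} . \tag{9}
$$

Since $\rho(W)\le\min\{s,|\mathbf S|\}$, we have $\pi\ge(2Q_0)^{-s}$ and $\pi\ge Q^{-|\mathbf S|}$.

**Counting small models.** In a $c$-state SCM, replace every response outside $\{1,\dots,q_V\}$ by $0$. This does not increase the distance to any $P_{\mathcal A}$. There remain at most $\prod_{V\in\mathbf S}(q_V+1)^{c^\Delta}\le Q^{2c^\Delta}$ choices of response maps on $\mathbf S$.

The set $\mathbf S$ has $k\le\Delta\log_2Q$ exogenous parents. Round each of their distributions to one with masses in multiples of $1/Z$, where $Z=\lceil32ck/\pi\rceil$. This moves the law of $\mathbf R_{\mathbf S}$ by at most $ck/Z\le\pi/32$. The logarithm of the number of rounded laws is at most

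$$
2c^\Delta\log Q+ck\log(Z+1)=O_\Delta(c^\Delta\log^3Q).
$$

For $\alpha\ge2\Delta$ we have $c^\Delta\le\sqrt Q$. Also $Q\ge2^\alpha$. So for large $\alpha$ there are fewer than $e^{Q/8}$ rounded laws.

Suppose $P_{\mathcal A}$ is within $\pi/32$ of a $c$-state law. Then it is within $\pi/16$ of a rounded law $P'$, so $\sum_y|P'(y)-P_{\mathcal A}(y)|\le\pi/8$. By Eq. (9), $\mathcal A$ differs from $\{y\in\mathcal Y:P'(y)>\pi/(2Q)\}$ in at most $Q/4$ points.

By Hoeffding's inequality, at most $2^Qe^{-Q/8}$ subsets of $\mathcal Y$ are this close to a given subset. The rounded laws therefore account for fewer than $2^Q$ sets $\mathcal A$. Any remaining set gives the required law. ∎

**Proof of Theorem 4.** For the upper bound, put $L=L(\mathcal G,\epsilon)$. Since $\Gamma(L)<1$, every $s_U(L)$ is at least $1$. Apply Theorem 3 with $K_U=L^3$. If $s_U(L)=\infty$, then $d_U\le L$ and $U$ contributes no error. Otherwise take $s_U=s_U(L)$, so that $U$ contributes at most $(L/L^3)^{s_U/2}=L^{-s_U}$. The total error is at most $\Gamma(L)\le\epsilon$.

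For the lower bound, put $c=c(\mathcal G,\epsilon)$. A constant response is at distance at least $1/2$ from a uniform one, so $c\ge2$. Choose $\alpha$ as in Lemma 6, with $2^\alpha\ge2^{15}\Delta^8$. Put $Q_0=c^\alpha$, $L=Q_0^3$ and $s_U=s_U(L)$. We show that $\Gamma(L)\le\epsilon$, which proves the theorem with $\gamma=1/(3\alpha)$.

If $s_U<\infty$, then $b_{s_U+1}(U)>L$. Lemma 6 gives a set $\mathbf S_U$ and a law at distance more than

$$
\delta_U=(2Q_0)^{-s_U}/32
$$

from all $c$-state laws. Since $\epsilon<1/32$, this forces $s_U\ge1$.

**Selecting independent blocks.** Say that $U$ and $U'$ *conflict* if $\mathbf S_U$ and $\mathbf S_{U'}$ have a common exogenous parent. Scan the variables with finite $s_U$ in order of increasing $s_U$. Keep each one that conflicts with none kept earlier, and let $\mathcal F$ be the kept set.

Every scanned $U'$ conflicts with some $U\in\mathcal F$, possibly itself, such that $s_U\le s_{U'}$. If $s_{U'}=s$, then $U'$ has a child in $\mathbf B_{2s+2}(U)$. By Eq. (4), for given $U$ and $s$ there are at most $\Delta^{4s+4}\le\Delta^{8s}$ such variables. Hence

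$$
\Gamma(L)\le\sum_{U\in\mathcal F}\sum_{s\ge s_U}\Bigl(\frac{\Delta^8}{Q_0^3}\Bigr)^s
\le2\sum_{U\in\mathcal F}\Bigl(\frac{\Delta^8}{Q_0^3}\Bigr)^{s_U}
\le\frac14\sum_{U\in\mathcal F}\delta_U^2 . \tag{10}
$$

The last step uses $s_U\ge1$ and $Q_0\ge2^{15}\Delta^8$.

**Combining the blocks.** The sets $\mathbf S_U$ for $U\in\mathcal F$ have disjoint exogenous parents. So one SCM $M$ realizes all their laws from Lemma 6 at once, and the blocks $\mathbf R_{\mathbf S_U}$ are mutually independent in every SCM. Let $N$ be a $c$-state SCM with $\mathrm{dist}(M,N)\le\epsilon$.

The coefficient $\mathrm{BC}(P,P')=\sum_x\sqrt{P(x)P'(x)}$ is multiplicative over products and satisfies $1-\mathrm{TV}\le\mathrm{BC}\le\sqrt{1-\mathrm{TV}^2}$. Applying this to the joint law of the blocks gives

$$
1-\epsilon\le\prod_{U\in\mathcal F}\sqrt{1-\delta_U^2}\le\exp\Bigl(-\frac12\sum_{U\in\mathcal F}\delta_U^2\Bigr).
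$$

Thus $\sum_{U\in\mathcal F}\delta_U^2\le-2\log(1-\epsilon)\le4\epsilon$. Eq. (10) now gives $\Gamma(L)\le\epsilon$. ∎

### B.3 Validity of the Bounds

**Proof of Corollary 1.** Every SCM that matches the data is within distance $\epsilon$ of an SCM with the chosen cardinalities. The latter is feasible for the program, and its target probability differs by at most $\epsilon$. Hence $l_\epsilon\le l+\epsilon$ and $r_\epsilon\ge r-\epsilon$. For $\epsilon=0$, feasible models match the data exactly, which gives equality.

By Theorem 1, the attainable laws of $\mathbf R$ form a finite union of continuous images of compact sets, so they form a compact set. As $\epsilon\to0$, every limit point of optimal laws is therefore attainable and matches the data. It follows that $\liminf l_\epsilon\ge l$ and $\limsup r_\epsilon\le r$. ∎
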